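# Mixing Exponents of the Global-Move Markov Chain for Hard Rods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nonoverlapping rods on a circle at a fixed density $\rho<1$, and the Metropolis chain that tries to move a random rod to a uniformly random position. Kannan, Mahoney and Montenegro showed that this chain mixes in $O(n\log n)$ steps when $\rho<1/4$. We determine its mixing exponent at every fixed density. We prove that (i) the worst-case mixing time is $\Theta(n\log n)$ for $\rho<2/3$, is $\Theta(n^2)$ for $\rho>2/3$, and lies between orders $n^{3/2}$ and $n^{3/2}\log n$ at $\rho=2/3$; (ii) from equally spaced rods, it is $\Theta(n^{2-1/k})$ when $k/(k+1)\le\rho<(k+1)/(k+2)$, for every integer $k\ge2$; and (iii) the relaxation time is $\Theta(n)$ at every density. Thus a model with no equilibrium phase transition has infinitely many dynamical ones.

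## 1 Introduction

The simplest hard-core fluid consists of $n$ equal rods placed uniformly on a circle, conditioned not to overlap. It is exactly solvable and has no phase transition.[18] A natural Markov chain for it uses single-particle global moves: a random rod is offered a uniformly random position, and moves there if it fits.

Kannan, Mahoney and Montenegro proved that this chain mixes in $O(n\log n)$ steps at densities $\rho<1/4$.[12] They also recorded two empirical observations. Global moves become slow at high density, even in one dimension, and equally spaced particles make a good starting configuration. We ask at what density global moves become slow, how slow they become, and how much equal spacing helps. Figure 1 gives the answers.

| Density | Worst start (Thm. 5) | Equally spaced start (Thm. 6) | Relaxation time (Thm. 3) |
|---|---|---|---|
| $\rho<2/3$ | $n\log n$ | $n\log n$ | $n$ |
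| $\rho=2/3$ | between $n^{3/2}$ and $n^{3/2}\log n$ | $n^{3/2}$ | $n$ |
| $2/3<\rho<3/4$ | $n^2$ | $n^{3/2}$ | $n$ |
| $\frac{k}{k+1}\le\rho<\frac{k+1}{k+2}$, $k\ge3$ | $n^2$ | $n^{2-1/k}$ | $n$ |

**Fig. 1.** Orders of magnitude in steps, for fixed $\rho$ as $n\to\infty$.

The intuition is as follows. Call a gap that can hold a rod a hole. A rod that fills a hole leaves another behind, so holes behave like a branching process. Below density $2/3$ this process is supercritical whenever holes are scarce. Above $2/3$, a block of tightly packed rods can make it subcritical. For equally spaced rods at $\rho\ge2/3$ it is critical and starts with no holes, and the first hole requires $k$ adjacent rods to move.

Earlier bounds for global moves concern low densities. Hayes and Moore improved the threshold of [12] for disks,[7] and Boudou, Caputo, Dai Pra and Posta bounded the spectral gap.[1] Recent work treats dynamics with a varying number of particles, which for hard cores is controlled below a finite activity threshold.[4,13] Randall and Winkler analyzed local moves on the circle.[16] A slowly dissolving solid also governs the mixing of the mean-field zero-range process.[8] To our knowledge, no sharp bound for global moves was known at high density.

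The closest work in method is Jain and Mizgerd's polynomial bound for matchings of a fixed size, which covers dimers on a cycle.[9] Lemma 4 uses their pairing of odd paths and the encoding of Jerrum and Sinclair.[10] It also uses the shortness of alternating paths, which was exploited for matchings by Chen et al.[2]

Section 2 gives background. In Section 3 we show that $O(n)$ accepted moves create a linear amount of free space from any start. In Section 4 we show that $O(n\log n)$ further steps then suffice for mixing. Sections 5 and 6 determine how long the first $O(n)$ acceptances take, from the worst start and from the equally spaced start. Section 7 discusses what remains open.

## 2 Background and Preliminaries

### 2.1 Background on the Hard Rod Model

Let the rods have length $1$ and the circle have length $L=n/\rho$. Throughout, $\rho\in(0,1)$ is fixed and $n$ is large. The positive constants $c,C$ depend only on $\rho$ and may change from line to line.

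Rods are indistinguishable. Let $\Omega_j$ consist of the $j$-point sets of centers in which all distances exceed $1$. Under the measure $dx_1\cdots dx_j/j!$ its volume is $|\Omega_j|=L(L-j)^{j-1}/j!$. Let $\pi$ be uniform on $\Omega=\Omega_n$. We write $\eta+x$ for $\eta\cup\{x\}$.

The *gaps* between consecutive rods have mean length $\gamma=(1-\rho)/\rho$. A gap $g>1$ is a *hole* of *size* $h=g-1$. Let $V$ be the number of holes and $F$ their total size. Thus $F(\eta)$ is the length of the *free set* of $\eta$, the set of positions where another center fits.

If rod $i$ lies between gaps $g$ and $g'$, put $a_i=\min(g,1)+\min(g',1)$. Removing this rod creates a hole of size $g+g'\ge a_i$ and raises $F$ by $a_i$. Also

$$\sum_i a_i=2(\gamma n-F).\tag{1}$$

The chain $\mathcal M$ holds with probability $1/2$ and otherwise attempts a global move. We work with its continuous-time version $X_t$, with generator $\mathcal L$, in which each rod attempts moves at rate $1$. An accepted move is a *jump*. Let $\sigma_j$ be the time of the $j$-th jump, $J$ the number of jumps so far, and $Z(j)$ the value of a function $Z$ after $j$ jumps.

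Rod $i$ jumps at rate $(F+a_i)/L$, so by (1) the total jump rate $R$ satisfies $c(F+1)\le R\le C(F+1)$. A jump has two parts. The *lift* removes rod $i$ with probability $p_i\propto F+a_i$, where

$$ca_i/n\le p_i\le C/n,\qquad\text{and}\qquad p_i\ge c/n\ \text{ if }F\ge1.\tag{2}$$

The *drop* then chooses a hole with probability proportional to its size $h$ and replaces it by gaps $u$ and $h-u$, with $u$ uniform on $(0,h)$. It leaves no new hole if $h\le1$. If $h>1$, the sizes $h'$ of the new holes satisfy

$$\mathbf E\sum\varphi(h')=\frac2h\int_0^{h-1}\varphi(u)\,du\qquad(\varphi\ge0).\tag{3}$$

A jump changes $F$ by at most $2$.

### 2.2 Background on Mixing and Entropy

Let $\tau(x)$ be the number of steps that $\mathcal M$ needs, from $x$, to come within variation distance $1/e$ of $\pi$. Let $\tau=\sup_x\tau(x)$. The relaxation time is the inverse of the spectral gap of $\mathcal M$.

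Let $d_x(t)$ be the variation distance of $X_t$ from $\pi$. For $t\ge1$,

$$d_x(t)\le\tfrac14\ \Rightarrow\ \tau(x)\le4\lceil nt\rceil,\qquad d_x(t)\ge\tfrac12\ \Rightarrow\ \tau(x)\ge nt.\tag{4}$$

The first implication holds because $\mathrm{Bin}(4m,1/2)$ and $m+\mathrm{Poisson}(m)$ are at variation distance $o(1)$. The second holds because $X_t$ makes $\mathrm{Poisson}(2nt)$ steps of $\mathcal M$. See [15, Ch. 20].

The Dirichlet form is

$$\mathcal E(f,g)=\frac1{2L|\Omega|}\int_{\Omega_{n-1}}\!d\eta\iint\big(f(\eta+x)-f(\eta+y)\big)\big(g(\eta+x)-g(\eta+y)\big)\,dx\,dy,\tag{5}$$

where $x,y$ range over the free set of $\eta$. Write $D$ for relative entropy, $H$ for Shannon entropy, and $\operatorname{Ent}f=\mathbf Ef\log f-\mathbf Ef\log\mathbf Ef$. If $X_t$ has law $f\pi$, then $D(f\pi\|\pi)$ decreases at rate $\mathcal E(f,\log f)\ge4\mathcal E(\sqrt f,\sqrt f)$.

We use the log-Sobolev inequalities for the cube and for the half-filled Bernoulli–Laplace model, combined by tensorization.

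**Theorem 1 (Gross [5]; Lee and Yau [14]).** *Let $\xi$ consist of $s$ uniform bits and an independent uniform $r$-subset of $\{1,\dots,2r\}$. A flip $\xi\to\xi'$ either changes one bit, with weight $\omega=1$, or exchanges a member and a nonmember of the subset, with weight $\omega=1/r$. For every function $g$, both $\operatorname{Var}g$ and $\operatorname{Ent}g^2$ are at most an absolute constant times $\mathbf E\sum_{\rm flips}\omega\,(g(\xi')-g(\xi))^2$.*

We also need conditional intensities; see [3, Ch. 7]. Cut the circle at $0$. A random configuration with density $\varrho$ on the finite subsets of $[0,L)$ has intensity

$$\alpha_x=\frac{\int\varrho(\xi+x+\zeta)\,d\zeta}{\int\varrho(\xi+\zeta)\,d\zeta},\tag{6}$$

where $\xi$ is its part in $[0,x)$ and $\zeta$ ranges over the finite subsets of $(x,L)$. If $\varphi_x\ge0$ depends only on $x$ and $\xi$, then the sum of $\varphi_x$ over the points has mean $\mathbf E\int\varphi_x\alpha_x\,dx$.

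Call $x$ *live* if $\xi$ has no point in $[x-1,x)$. Let $\mu$ be the law of the process with intensity $b=1/\gamma$ at live positions and $0$ elsewhere. For a law $\nu$ with bounded density on $\bigcup_j\Omega_j$, the likelihood formula gives

$$D(\nu\|\mu)=\mathbf E_\nu\int_{\rm live}\phi(\alpha_x,b)\,dx,\qquad\phi(a,b)=a\log\frac ab-a+b\ge(\sqrt a-\sqrt b)^2.\tag{7}$$

On $\Omega$ the density of $\mu$ is $b^ne^{-bl}$, where the live length $l$ lies in $[L-n,L-n+1]$. Stirling's formula therefore gives

$$c\sqrt n\le d\pi/d\mu\le C\sqrt n\quad\text{on }\Omega.\tag{8}$$

## 3 Creation of Free Space

This section shows that every configuration melts within a linear number of jumps.

**Theorem 2.** *For every $\rho\in(0,1)$ there are an integer $K$ and a constant $\delta>0$ such that, from every start and for every $m\ge Kn$,*

$$\Pr[F(m)<2\delta n]\le e^{-cn}.$$

We first count holes, and then show that many of them are not tiny. For a random variable $Z\ge0$, put $\langle Z\rangle=-\log\mathbf Ee^{-Z}$. Then $\langle\theta Z\rangle\ge\theta\langle Z\rangle$ for $0\le\theta\le1$, and $\Pr[Z\le\langle Z\rangle/2]\le e^{-\langle Z\rangle/2}$. The first lemma is an exponential drift estimate in the style of [6].

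**Lemma 1.** *Let $Z,B\ge0$ be functions on $\Omega$. Suppose that, for a constant $\theta\in(0,1]$, one jump from any configuration satisfies $\mathbf Ee^{-\theta\Delta Z}\le\exp((CZ-cB)/n)$. Then for $2\le m\le n$,*

$$\langle Z(m)\rangle\ge c'\,\frac mn\min_{m/2\le j<m}\langle B(j)\rangle.$$

*Proof.* Rename the constants so that the bound reads $\exp(\theta(CZ-cB)/n)$. By Jensen's inequality it then holds for all smaller $\theta$. With $\theta_j=\theta(1-C/n)^{m-j}\ge\theta e^{-2C}$, the process

$$\exp\Big(-\theta_jZ(j)+\frac cn\sum_{i<j}\theta_{i+1}B(i)\Big)$$

is a supermartingale whose initial value is at most $1$. By Cauchy–Schwarz,

$$\big(\mathbf Ee^{-\theta Z(m)/2}\big)^2\le\mathbf E\exp\Big(-\frac{c''}n\sum_{m/2\le j<m}B(j)\Big)\le\max_{m/2\le j<m}\mathbf E\exp\Big(-\frac{c''\lfloor m/2\rfloor}nB(j)\Big),$$

where the last step is convexity. Now take logarithms. ∎

**Lemma 2.** *Let $k=\max(1,\lfloor1/\gamma\rfloor)$. From every start, $\langle V(m)\rangle\ge cn\min(m/n,1)^k$ for all $m\ge2^k$.*

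*Proof.* By the Markov property we may assume $m\le n$. Choose $\epsilon\in(0,1/2)$ with $1+2k\epsilon<(k+1)\gamma$. For $2\le r\le k+1$, call $r$ consecutive gaps a *rich window* if none is a hole and their sum is at least $1+(2r-3)\epsilon$. Let $S_r$ be $V$ plus the number of rich windows of length at most $r$, so that $S_1=V$.

The sums of the $n$ windows of length $k+1$ total $(k+1)\gamma n$. Those that are rich or contain a hole contribute at most $C(F+S_{k+1})$, and each of the others contributes less than $1+2k\epsilon$. Hence every configuration satisfies

$$F+S_{k+1}\ge cn.\tag{9}$$

Fix $1\le r\le k$ and put $q=\epsilon/2$. A drop destroys one hole and no rich window. Call a hole *promising* if a drop into it has probability at least $q$ of leaving a hole or creating a rich window of length at most $r$. Holes of size at least $1+\epsilon$ are promising, and a promising hole remains so after a drop elsewhere. Let $Z$ be $S_r$ plus $q/2$ times the number of promising holes. Then $S_r\le Z\le2S_r$.

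Write the change of $Z$ in a drop as $Y-1$. If the chosen hole is not promising, then $Y\ge0$. If it is promising, then $Y\ge-q/2$ always, and $Y\ge1-q/2$ with probability at least $q$. In that case $\mathbf Ee^{-\theta Y}\le1-c$ for a small constant $\theta$. After any lift, the holes of size at least $2$ have total size at least $F-2V$. So in all,

$$\mathbf Ee^{-\theta Y}\le1-c(F-2V)/n.$$

Write the change of $Z$ in a lift as $Y'+1$, so that $Y'\ge-C$. Call a rod *clean* if no gap within $k+1$ places of it is a hole or belongs to a rich window of length at most $r$. All but $CZ$ rods are clean, and lifting a clean rod gives $Y'\ge0$.

Suppose that a clean rod lies between the first two gaps of a rich window $(g_1,\dots,g_{r+1})$. We claim that lifting it creates a promising hole, whose size is $h=g_1+g_2$. For $r=1$ this holds because $h\ge1+\epsilon$. For $r\ge2$, neither $(g_1,g_2)$ nor $(g_2,\dots,g_{r+1})$ is rich, so $2\epsilon<h<1+\epsilon$. With probability $\epsilon/h\ge q$, a drop leaves a right-hand gap $u$ between $\min(h,1)-\epsilon$ and $\min(h,1)$. Then $u\ge h-2\epsilon$, and $(u,g_3,\dots,g_{r+1})$ is rich. This proves the claim.

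There are at least $S_{r+1}-S_r-CZ$ such rods. Each gives $Y'\ge q/2$, and each has $p_i\ge c/n$ by (2). Combining the lift and the drop,

$$\mathbf Ee^{-\theta\Delta Z}\le\exp\big((CZ-c(F+S_{r+1}))/n\big).$$

Now apply Lemma 1 for $r=k,k-1,\dots,1$, starting from (9). ∎

*Proof of Theorem 2.* By Lemma 2 there is $\beta>0$ such that $\Pr[V(j)<2\beta n]\le e^{-cn}$ for all $j\ge n$. By (2), choose $c_1\le1$ such that $p_i\ge c_1/n$ whenever $a_i\ge1$ or $F\ge1$. Put $\kappa=c_1\beta/2$. For a constant $M$ to be chosen, define

$$w(x)=\min\{\log_+(1/x),M\},\quad A=\sum_{\rm gaps}w(g),\quad B=\sum_{\rm holes}w(h),\quad\Lambda=A+(2-\kappa)B.$$

Then $0\le\Lambda\le2Mn$, and $\Lambda$ has bounded increments. We estimate its drift when $V\ge2\beta n$.

Since $w(g+g')\le(w(g)+w(g'))/2$, a lift lowers $\Lambda$ by at least $\frac\kappa2(w(g)+w(g'))$ plus the $w$-values of the sizes of the adjacent holes. A rod next to a hole has $a_i\ge1$. So the expected decrease is at least $c_1(B+\kappa A\mathbf 1_{F\ge1})/n$.

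A drop into a hole of size $h$ raises $A$ by at most $2w(h)+2$ on average. By (3), the new holes add at most $2$ to $B$ on average. So $\Lambda$ rises by at most $\kappa w(h)+6$ on average. As $w$ is nonincreasing, its size-biased average over the holes is at most its plain average, which after the lift is at most $(B+M)/(\beta n)$. Therefore

$$\mathbf E\Delta\Lambda\le7-\frac{c_1}n\Big(\frac B2+\kappa A\mathbf 1_{F\ge1}\Big).$$

If $F<1$, then all but $e^M$ holes have $w(h)=M$, so $B\ge\beta Mn\ge\beta A$. In either case $\mathbf E\Delta\Lambda\le7-c_2\Lambda/n$, with $c_2>0$ independent of $M$. Set $M=9/(c_2\beta)$ and $K=\lceil4M\rceil+1$.

Outside an event of probability $e^{-cn}$, we have $V\ge2\beta n$ throughout the last $(K-1)n$ jumps up to $m$. Suppose also that $\Lambda(m)>9n/c_2$. Let $j$ be the first index in this period from which $\Lambda$ stays at least $8n/c_2$. From $j$ on, the drift is at most $-1$. Either $m-j\ge4Mn$ or $\Lambda(j)\le8n/c_2+C$. In both cases the martingale part of $\Lambda$ gains at least $cn$ between $j$ and $m$. By Azuma's inequality and a union bound over $j$, this has probability at most $e^{-cn}$.

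Otherwise $B(m)\le9n/c_2=\beta Mn$. Then at least $\beta n$ holes have size above $e^{-M}$, so $F(m)\ge\beta e^{-M}n$. ∎

The chain of jumps is reversible with respect to $R\,d\pi$, and $c\le R\le n$. Theorem 2 therefore also gives

$$\pi(F<2\delta n)\le e^{-cn}.\tag{10}$$

## 4 Mixing in the Presence of Free Space

In this section we bound the spectral gap and show that melting is the only source of delay. Both proofs superimpose the configuration on an independent sample from $\pi$.

For disjoint $X,Y\in\Omega$, let $U=X\cup Y$ and join points of $U$ at distance at most $1$. Call the components *clusters*. If $F(U)>0$, the clusters are paths that alternate between $X$ and $Y$. Call $U$ *good* if it has at least $\delta'n$ odd clusters and $F(U)\ge\delta'n$.

**Lemma 3.** *There is $\delta'>0$ such that, if $F(X)\ge\delta n$ and $Y\sim\pi$, then $U$ is good with probability at least $1-e^{-cn}$.*

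*Proof.* By (8) we may draw $Y$ from $\mu$. Then any interval of length at most $3$ is empty with probability at least $e^{-3b}$, conditionally on the points to its left.

Choose $cn$ points of $X$ with disjoint neighborhoods of radius $1$ that avoid the cut. Each neighborhood that $Y$ misses yields a singleton cluster. Next choose unit intervals, with disjoint neighborhoods of radius $1$ that avoid the cut, containing at least $\delta n/4$ of the free set of $X$. Each neighborhood that $Y$ misses preserves the free length in its interval. Hoeffding's inequality gives both bounds. ∎

**Lemma 4.** *Let $X,Y\sim\pi$ be independent and $g=g(X)$. Then both $\mathbf E[\mathbf 1_{\rm good}\operatorname{Var}(g\mid U)]$ and $\mathbf E[\mathbf 1_{\rm good}\operatorname{Ent}(g^2\mid U)]$ are at most $C\mathcal E(g,g)$.*

*Proof.* Given a good $U$, the configuration $X$ is distributed as in Theorem 1. Each even cluster carries a bit, and $X$ takes the majority in exactly half of the odd clusters. Since there are at least $\delta'n$ odd clusters, we may replace the weight $1/r$ by $1/n$.

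Write $x$'s for points of $X$ and $y$'s for points of $Y$. Flip an even cluster $y_1x_1\cdots y_px_p$ by the *slides* $x_1\to y_1,\dots,x_p\to y_p$. Flip a pair of odd clusters

$$y_1'x_1'\cdots x_q'y_{q+1}'\qquad\text{and}\qquad x_0y_1x_1\cdots y_px_p$$

by the slides $x_i'\to y_i'$, then the *long move* $x_0\to y_{q+1}'$, then the slides $x_i\to y_i$. Each step is a legal move $\eta+x\to\eta+y$, and at each step $\zeta=U\setminus(\eta+x+y)$ belongs to $\Omega_{n-1}$.

Put $\nabla=g(\eta+x)-g(\eta+y)$. Let $s$ be the size of the cluster of $x$ for a slide, and $1$ for a long move. By Cauchy–Schwarz, the squared change of $g$ in a flip is at most $3\sum s\nabla^2$, summed over its steps.

Both $dX\,dY$ and $d\eta\,dx\,dy\,d\zeta$ equal $dU$ times counting measure on the splittings of $U$. Given $(\eta,x,y,\zeta)$, there is at most one choice of $X$ and the flip for an even cluster or a long move. For a slide in an odd cluster there are at most $Cn$ choices, since it suffices to specify the partner cluster and which of the two comes first. Hence both expectations are at most

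$$\frac C{|\Omega|^2}\int\mathbf 1_{\rm good}\Big(s\mathbf 1_{|x-y|\le1}+\frac1n\Big)\nabla^2\,d\eta\,dx\,dy\,d\zeta,\tag{11}$$

integrated over the quadruples that arise.

A *run* of $\zeta$ is a maximal sequence of consecutive rods with no hole between them. For a slide, the points of $\zeta$ in the cluster of $x$ belong to runs that come within distance $2$ of $x$. Thus

$$s\le3+2\sum_{z\in\zeta,\ |z-x|\le2}|\text{run of }z|.$$

For uniform $\zeta\in\Omega_{n-1}$, the gaps seen from a random rod are uniform on a simplex. Each is at most $1$ with probability at most $1-c$, and they are negatively associated.[11] So any $r$ given gaps are all at most $1$ with probability at most $(1-c)^r$. By rotation invariance, the integral of $s$ over $\zeta$ is at most $C|\Omega_{n-1}|\le C|\Omega|$.

Finally, goodness gives $F(\eta)\ge\delta'n$. If $\bar g$ is the mean of $g(\eta+\cdot)$ on the free set of $\eta$, then

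$$\iint_{|x-y|\le1}\nabla^2\le8\int(g(\eta+x)-\bar g)^2\,dx=\frac4{F(\eta)}\iint\nabla^2.$$

So (11) is at most $C\mathcal E(g,g)$, by (5). ∎

**Theorem 3.** *For every fixed $\rho\in(0,1)$, the relaxation time of $\mathcal M$ is $\Theta(n)$.*

*Proof.* The kernel of $\mathcal M$ is $I+\mathcal L/(2n)$, so we must show that the gap of $\mathcal L$ has order $1$. The indicator that a fixed short interval contains a center shows, as the interval shrinks, that the gap is at most $1$.

Let $g$ have mean zero. Given $U$, the configurations $X$ and $Y$ have the same law, so

$$\|g\|^2=\tfrac12\mathbf E(g(X)-g(Y))^2\le2\,\mathbf E\operatorname{Var}(g\mid U).$$

For bad $U$, bound the variance by the second moment. Lemmas 3 and 4 give

$$\|g\|^2\le C\mathcal E(g,g)+2\|g\mathbf 1_{F<\delta n}\|^2+2e^{-cn}\|g\|^2.\tag{12}$$

Let $Q$ be the jump kernel restricted to $\{F<2\delta n\}$. It is self-adjoint in $L^2(R\,d\pi)$, and Theorem 2 gives $\|Q^{Kn}\|_{\infty\to\infty}\le e^{-cn}$. So its $L^2$ norm is at most $e^{-c/K}$. Since $R\ge c$, every $u$ supported on this set satisfies $\|u\|^2\le C\mathcal E(u,u)$.

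Take $u=\chi g$, where $\chi$ falls linearly from $1$ at $F=\delta n$ to $0$ at $F=2\delta n$ and is constant elsewhere. A jump changes $\chi$ by $O(1/n)$, and $R\le n$. Hence

$$\|g\mathbf 1_{F<\delta n}\|^2\le C\mathcal E(\chi g,\chi g)\le C\mathcal E(g,g)+C\|g\|^2/n.$$

Substituting this in (12) proves the theorem. ∎

The gap alone would lose a factor of order $n$ in the mixing time. The next inequality avoids that loss.

**Lemma 5.** *Let $\nu=f\pi$ be a probability measure with $0<f\le e^{n^2}$ and $\nu(F<\delta n)\le n^{-10}$. Then*

$$D(\nu\|\pi)\le C\mathcal E(f,\log f)+C\log n.$$

*Proof.* Let $X\sim\nu$ and $Y\sim\pi$ be independent. List $X$ in uniformly random order as $x_1,\dots,x_n$. Independently choose $N\in\{0,\dots,n\}$ with $\Pr[N=j]\propto2^j$. Let $X'=\{x_1,\dots,x_N\}$ have law $\nu'$. Since $\Pr[N=n]\ge1/2$ and $H(N)\le C$, (8) gives

$$D(\nu\|\pi)\le D(\nu\|\mu)\le2D(\nu'\|\mu)+C.$$

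Let $\alpha,\beta$ be the intensities of $X',Y$. Put $M=\max(2b,2e/\delta)$ and $\vartheta(a)=a\log_+(a/M)$. Then $\phi(a,b)\le C(\sqrt a-\sqrt b)^2+\vartheta(a)$. By (7) it suffices to bound

$$I_1=\mathbf E\int_{\text{live for }X'}(\sqrt{\alpha_x}-\sqrt b)^2\,dx\qquad\text{and}\qquad I_2=\mathbf E\int\vartheta(\alpha_x)\,dx.$$

*The first integral.* Let $U'=X'\cup Y$ have $\kappa'$ clusters after the circle is cut at $0$. Their first points are exactly the points of $U'$ that are live for both $X'$ and $Y$. Given $U'$, the owners of these points determine $X'$.

Predict the owners from left to right, assigning $x$ to $X'$ with probability $q_x=\alpha_x/(\alpha_x+\beta_x)$. The expected logarithmic loss is at least $H(X'\mid U')$. Writing $H_2$ for binary entropy and using $\log2-H_2(q)\ge2(q-\frac12)^2$, we obtain

$$\begin{aligned}\mathbf E\kappa'\log2-H(X'\mid U')&\ge\mathbf E\int_{\text{live for both}}(\alpha_x+\beta_x)(\log2-H_2(q_x))\,dx\\&\ge\frac12\,\mathbf E\int_{\text{live for both}}(\sqrt{\alpha_x}-\sqrt{\beta_x})^2\,dx.\end{aligned}$$

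Each $x$ is live for $Y$ with probability at least $1-\rho$, independently of $X'$. Also, (7) and (8) give $\mathbf E\int_{\text{live for }Y}(\sqrt{\beta_x}-\sqrt b)^2dx\le C\log n$. Therefore

$$I_1\le C\big(\mathbf E\kappa'\log2-H(X'\mid U')\big)+C\log n.$$

We now restore the deleted set $A=X\setminus X'$, which has $\mathbf E|A|\le1$. If $U=X\cup Y$ has $\kappa$ clusters, then $\mathbf E\kappa'\le\mathbf E\kappa+2$, and

$$H(X'\mid U')\ge H(X\mid U,A)\ge H(X\mid U)-H(A\mid U)\ge H(X\mid U)-C\log n.$$

A good $U$ admits at least $2^\kappa/(2n+1)$ choices of $X$. For such a $U$, the difference between $\kappa\log2$ and the conditional entropy of $X$ is thus at most $\log(2n+1)$ plus the relative entropy of $X$ with respect to the uniform choice. Averaged over good $U$, this relative entropy equals $\mathbf E_{\pi\otimes\pi}[\mathbf 1_{\rm good}\operatorname{Ent}(f\mid U)]$. Bad $U$ contribute at most $2n\Pr[U\text{ is bad}]\le1$, by Lemma 3. Lemma 4 now gives

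$$I_1\le C\mathcal E(\sqrt f,\sqrt f)+C\log n.$$

*The second integral.* Let $\eta=\{x_1,\dots,x_{n-1}\}$, and let $p(x\mid\cdot)$ denote a conditional density of $x_n$. If $\varrho$ is the density of $\nu'$, then

$$\frac{\varrho(X'+x)}{\varrho(X')}=2(N+1)\,p(x\mid x_1,\dots,x_N)\,\mathbf 1_{N<n}.$$

By (6), $\alpha_x$ is a conditional expectation of this ratio. For $j<n$, the density $p(x\mid x_1,\dots,x_j)$ is in turn a conditional expectation of $p(x\mid\eta)$. Since $\vartheta$ is convex and nondecreasing,

$$I_2\le\mathbf E\int\vartheta\big(2n\,p(x\mid\eta)\big)\,dx.$$

Let $D_\eta$ be the relative entropy of $p(\cdot\mid\eta)$ with respect to the uniform law on the free set of $\eta$. If $F(\eta)\ge\delta n$, the inner integral is at most $2nD_\eta$, because $M\ge2e/\delta$ and $u\log_+(u/e)\le\phi(u,1)$. On the other hand, (5) and the inequality $\operatorname{Cov}(f,\log f)\ge\operatorname{Ent}f$ give

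$$\mathcal E(f,\log f)\ge\rho\,\mathbf E[F(\eta)D_\eta].$$

So these $\eta$ contribute at most $C\mathcal E(f,\log f)$.

The remaining $\eta$ have probability at most $n^{-10}$, and they contribute

$$2n\,\mathbf E\big[\mathbf 1_{F(\eta)<\delta n}\log_+(2n\,p(x_n\mid\eta)/M)\big].$$

The mean of $p(x_n\mid\eta)$ is at most $L^{n-1}$ times the supremum of the joint density of $x_1,\dots,x_n$, and hence at most $e^{2n^2}$. Since $\log_+t\le3n^2+te^{-3n^2}$, this contribution is at most $1$. ∎

**Theorem 4.** *Fix $\rho\in(0,1)$ and let $K$ be as in Theorem 2. For every start $x$ and every $t\ge0$,*

$$d_x(t+C\log n)\le\Pr\nolimits_x[\sigma_{Kn}>t]+1/10.$$

*Proof.* Call a start *safe* if from it $F\ge\delta n$ holds throughout $[0,n]$ with probability at least $1-n^{-11}$. More than $n^3$ jumps in this period are exponentially unlikely. So Theorem 2, a union bound and Markov's inequality show that $X_{\sigma_{Kn}}$ is safe with probability $1-o(1)$. By the strong Markov property, it suffices to treat a safe start.

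While $F\ge\delta n$, each rod jumps at rate at least $\delta\rho$. Hence with probability $1-o(1)$ every rod has jumped by time $t_0=C\log n$. On this event $X_{t_0}$ consists of one proposal for each rod. Summing over such choices shows that this part of its law has density at most $t_0^n$ with respect to $\pi$.

Condition on the event, and mix in $\pi$ with weight $1/n$. The resulting law $\nu_0$ is within $o(1)$ of the law of $X_{t_0}$, and its density lies in $[1/n,e^{n^2}]$. By safety and (10), its evolution $\nu_s$ satisfies the hypotheses of Lemma 5 for $s\le n/2$. Thus

$$\frac d{ds}D(\nu_s\|\pi)\le-cD(\nu_s\|\pi)+C\log n,$$

and $D(\nu_s\|\pi)\le C\log n$ for some $s=O(\log n)$.

For a large constant $A$, the density of $\nu_s$ then exceeds $n^A$ with $\nu_s$-probability at most $1/100$. Discard that part. By Theorem 3, the rest, once normalized, comes within $o(1)$ of $\pi$ in a further time $O(\log n)$. ∎

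## 5 The Worst Starting Configuration

We now locate the density at which global moves become slow.

**Theorem 5.** *For $n$ hard rods on a circle at fixed density $\rho$, the global-move chain $\mathcal M$ satisfies*

$$\begin{cases}\tau=\Theta(n\log n)&\text{if }0<\rho<2/3,\\ cn^{3/2}\le\tau\le Cn^{3/2}\log n&\text{if }\rho=2/3,\\ \tau=\Theta(n^2)&\text{if }2/3<\rho<1.\end{cases}$$

For $\rho\le2/3$ we need two lemmas. Let $d(a)$ be the distance from $a$ to the nearest integer. Call rod $i$ *generic* if $d(a_i)$ is at least $1/10$ plus the total size of the holes adjacent to it. In this section $N$ is the number of generic rods.

**Lemma 6.** *If $\rho=2/3$, then from every start $\langle N(m)+F(m)\rangle\ge cm$ for $2\le m\le Kn$.*

*Proof.* A drop into a hole of size $h\le1$ changes $d(a_i)$ by at most $h$ for an adjacent rod. So drops never destroy generic rods.

Call a hole *useful* if its size lies in $[1/2,3]$ and the gap to its left is at most $11/10$. A drop elsewhere preserves this property. A drop into a useful hole makes the rod on its left newly generic with probability at least $1/30$, since a set of positions $u\in(0,1/2)$ of measure at least $1/10$ gives that rod $d(a_i)\ge1/5$. Let $Z\le N+F$ be $N$ plus $1/60$ times the number of useful holes. For small $\theta$, a drop satisfies $\mathbf Ee^{-\theta\Delta Z}\le1$.

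A lift lowers $Z$ by at most $C$, and can do so only for the at most $CZ$ rods within two places of a generic rod or a useful hole. Lifting any other rod raises $Z$ by at least $1/60$, provided that $a_i\ge1/2$ and that its two gaps and the next gap on the left are at most $11/10$. By (1), at least $n/3-4F/3$ rods have $a_i\ge1/2$, and at most $30F$ rods violate the condition on gaps. So Lemma 1 applies with $B=(n-96F)_+$.

Let $m\le n/800$. If $F(0)\ge n/200$, then $F(m)\ge n/400$. Otherwise $B\ge n/4$ throughout, and Lemma 1 gives the claim. The Markov property extends it to $m\le Kn$. ∎

Next we give each hole a weight, modeled on Rényi's function for the mean number of rods that can be parked in it.[17] Holes smaller than a parameter $\lambda$ are discounted, because they fill slowly. Put $\ell=\lambda\log(1/\lambda)$ and

$$\psi_0(h)=\begin{cases}1&h\le1,\\ h+d(h)/8&1<h\le2,\\ \max\{2,\frac35(h+1)\}&h>2,\end{cases}\qquad\psi(h)=\begin{cases}h/(h+\lambda)&h\le1,\\ \psi_0(h)-5\ell&h>1.\end{cases}$$

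For all small $\lambda$, the function $\psi(h)-\frac35h$ is bounded by an absolute constant, and

$$\tfrac35h\le\psi(h)\le h/\lambda,\qquad\psi(h)\ge a+d(a)/8-5\ell\ \text{ for }0<a\le\min(h,2).\tag{13}$$

Let $\Psi=\sum_{\rm holes}\psi(h)$ and $W=\Psi+K_0$, where $K_0$ is a large absolute constant. Lifts and drops change $W$ by bounded amounts.

**Lemma 7.** *For all sufficiently small $\lambda$, with constants independent of $\lambda$,*

$$W\,\mathcal L\log W\ge c\lambda\Psi+(F+1)\big\{2-3\rho+cN/n-C\ell-C\Psi/n\big\}.\tag{14}$$

*Proof.* Write the change of $\Psi$ in a drop into a hole of size $h$ as $Y-1$. We first show that, for a small constant $\epsilon$,

$$\mathbf E[Y-\epsilon Y^2]\ge c\lambda\psi(h)/h.\tag{15}$$

If $h\le1$, then $Y=\lambda\psi(h)/h\in[0,1]$, and (15) is immediate.

For $h>1$, define $Y_0$ in the same way from $\psi_0$, and put $r=\min(h-1,|h-2|,1)$. Then $\mathbf EY_0\ge cr$ and $\mathbf EY_0^2\le Cr$, as the following three cases show.

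- If $h=1+x\le2$, then $Y_0=\xi-x-r/8$, where $\xi$ is Bernoulli with mean $2x/(1+x)$. Its mean is $x(1-x)/(1+x)-r/8\ge r/8$, and $|Y_0|\le2r$ outside an event of probability at most $2r$.
- If $2<h\le7/3$, then (3) gives $\mathbf EY_0\ge1-2/h=r/h$. Also $Y_0=0$ when the drop leaves exactly one hole, of size at most $1$, and this has probability $1-3r/h$.
- If $h>7/3$, then $r\ge1/3$ and $Y_0$ is bounded. Direct integration gives $\int_0^t\psi_0\ge\frac3{10}t^2+\frac35t$ for all $t\ge0$. So (3) gives $\mathbf EY_0\ge\frac25-\frac3{5h}\ge\frac17$.

Now $Y=Y_0+5\ell-T$, where $T\in[0,2]$ is the sum of $\psi_0-\psi$ over the new holes. By (3), $\mathbf ET\le3\ell+10\ell r$. Since $Y^2\le3(Y_0^2+25\ell^2+2T)$, we get $\mathbf E[Y-\epsilon Y^2]\ge\ell$ for small $\epsilon$ and $\lambda$. This proves (15).

Write the change of $\Psi$ when rod $i$ is lifted as $\Delta_i+1$, and let $s_i$ be the total weight of the holes adjacent to it. Then $\sum s_i=2\Psi$, and (13) gives

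$$\Delta_i\ge a_i-1+d(a_i)/8-5\ell-s_i.$$

After the jump, $W$ has become $W+\Delta_i+Y$. For large $K_0$,

$$\log(W+\Delta_i+Y)\ge\log(W+\Delta_i)+\frac{Y-\epsilon Y^2}{W+\Delta_i}.$$

A hole of size $h$ receives each of at least $n-2$ rods at rate $h/L$. So with $G(t)=W\log(1+t/W)$, (15) yields

$$W\,\mathcal L\log W\ge c\lambda\Psi+\frac1L\sum_i(F+a_i)G(\Delta_i).$$

For large $K_0$, the slope of $G$ lies in $[1/2,2]$ on the relevant bounded range, and $G(t)\ge t-0.55\,t^2/W$ for $|t|\le1$. Since $W\ge\frac35(F+2)$,

$$G(\Delta_i)\ge a_i-1-\frac{(a_i-1)^2}{F+2}+\frac{d(a_i)}{16}-10\ell-2s_i.$$

By (1),

$$\sum_i(F+a_i)(a_i-1)=(F+1)\big((2\gamma-1)n-2F\big)+\sum_i(a_i-1)^2.$$

The last sum cancels the negative quadratic terms, because $a_i\le2$. Each generic rod has $(F+a_i)d(a_i)\ge(F+1)/100$. Finally $\rho(2\gamma-1)=2-3\rho$ and $F\le\frac53\Psi$, which gives (14). ∎

*Proof of Theorem 5.* For the upper bounds, by (4) and Theorem 4 it suffices to bound $\sigma_{Kn}$ with probability $9/10$. Since $R\ge c$, we always have $\mathbf E\sigma_m\le Cm$. This gives $\tau=O(n^2)$ at every density.

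If $\rho<2/3$, let $\lambda$ be a small constant and $m_0=1$. If $\rho=2/3$, let $\lambda=n^{-1/2}$ and $m_0=\lceil C_0\sqrt n\log n\rceil$, with $C_0$ large. Follow the process from $\sigma_{m_0}$ to $\sigma_{Kn}$. When $\rho=2/3$, stop early if $N+F<c_0J$. For small $c_0$, Lemma 6 and a union bound show that this has probability $o(1)$.

Choose a small constant $c_1$. When $\Psi\le c_1J$, the braces in (14) are at least $\lambda$, so $\mathcal L\log W\ge c\lambda$. When $\Psi>c_1J$, bounded increments give $\mathcal L\log W\ge-C(F+1)/J$, and (13) gives $F/J\ge c_1\lambda$. In both cases $\log J$ has drift at least $c(F+1)/J$.

For a large constant $A$, the quantity $\log W+A\log J$ therefore has drift at least $c\lambda$. It stays in $[0,C\log n]$, so by optional stopping the period has mean length $O(\lambda^{-1}\log n)$. Adding $\mathbf E\sigma_{m_0}\le Cm_0$ proves both remaining upper bounds.

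We turn to the lower bounds. At time $\frac12\log n$, with probability $1-o(1)$ some rod has made no attempt. An initial center is then still occupied, which is a $\pi$-null event. So $\tau(x)\ge cn\log n$ for every $x$. The lower bound at $\rho=2/3$ follows from that of Theorem 6 with $k=2$.

Now let $\rho>2/3$ and $\beta=\frac12-\gamma>0$. Start with $\lfloor\beta n\rfloor$ consecutive gaps equal to $1/n$ and all other gaps equal to each other. The latter are at most $\gamma/(1-\beta)\le1/2$. Let $\Phi$ be the sum of $\lceil h\rceil$ over the holes of size $h>2/n$.

A drop into such a hole lowers $\Phi$ by at least $1$. Other drops leave $\Phi$ unchanged and occur at total rate at most $2$. Lifting a rod that lies between two initial gaps raises $\Phi$ by at most $1$, and by $0$ if both gaps are $1/n$. There are at most $6J$ other rods, and lifting one raises $\Phi$ by at most $4$. Hence, as long as $J<\beta n/50$,

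$$\mathcal L\Phi\le2+\frac{-(\beta n-2-6J)F+18J(F+2)}L\le C-cF.$$

Stop when $J$ reaches $\beta n/50$. Since $\Phi\ge0$ and $\Phi$ starts at $0$, the stopped process has $\mathbf E\int_0^tF\,ds\le Ct$, and so $\mathbf EJ\le Ct$ at time $t$. Take $t=cn$ with $c$ small. With probability at least $9/10$, fewer than $n$ jumps have occurred, so an initial center is still occupied. By (4), $\tau\ge cn^2$. ∎

## 6 The Equally Spaced Configuration

This section treats the starting configuration suggested in [12, Sect. 6].

**Theorem 6.** *Let $x_*$ be a configuration of $n$ equally spaced rods on the circle at fixed density $\rho$. If $\rho<2/3$, then $\tau(x_*)=\Theta(n\log n)$. For every integer $k\ge2$,*

$$\tau(x_*)=\Theta(n^{2-1/k})\qquad\text{if}\quad\frac k{k+1}\le\rho<\frac{k+1}{k+2}.$$

*Proof.* The case $\rho<2/3$ was proved in Section 5. Otherwise $k=\lfloor1/\gamma\rfloor\ge2$, and there are no holes at the start.

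Until the first hole appears, every rod stays between its neighbors and jumps at rate at most $2/L$. If fewer than $k$ rods lie between two unmoved rods, the gaps between those two sum to at most $k\gamma\le1$. So the first hole requires $k$ consecutive rods to have jumped. By time $t$ this has probability at most $n(2t/L)^k$, which is below $1/4$ for $t=cn^{1-1/k}$. The lower bound follows from (10) and (4).

For the upper bound, Lemma 2 supplies many holes, and we must show that they are filled quickly. A hole of size $h$ is filled at rate at least $(n-2)h/L$. Its lifetime, truncated at $n$, therefore has conditional mean at most $C\min(1/h,n)$. Let $\Gamma_m$ be the sum of $\min(1/h,n)$ over all holes created in the first $m$ jumps. We claim that

$$\mathbf E\Gamma_m\le Cm+Cn^{1/(2k)}m^2/n\qquad(m\le2Kn).\tag{16}$$

Put $\alpha=1-1/(2k)$. Let $G_m$ be the sum of $h^{-\alpha}$ over the same holes. Let $Q_m$ be the sum of $g^{-\alpha}$ over all gaps created by the first $m$ drops. Each hole receives at most one drop, so $\mathbf EQ_m\le\frac2{1-\alpha}\mathbf EG_m$.

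A hole created by a lift has size at least the gap to the left of the lifted rod. That gap is at least $\gamma$ unless a drop created it. By (2) and (3),

$$\mathbf E[G_{j+1}-G_j]\le C+C\,\mathbf EQ_j/n.$$

Gronwall's inequality gives $\mathbf EQ_j\le Cj$ for $j\le2Kn$. Since $\min(1/g,n)\le n^{1-\alpha}g^{-\alpha}$, the $j$-th lift contributes at most $1/\gamma+Cn^{1-\alpha}j/n$ to $\mathbf E\Gamma_m$.

A drop creates holes only if it lands in a hole of size above $1$. By (3) it then contributes at most $C\log n$ on average. Each such drop lowers the total size of the holes of size above $1$ by at least $1$. Lifting a rod between two initial gaps does not raise this total, because $2\gamma\le1$. Any other lift raises it by at most $4$, and such a lift has probability at most $Cj/n$ at the $j$-th jump. So the mean number of these drops is at most $Cm^2/n$. This proves (16).

Let $m_0=\lceil n^{1-1/k}\rceil$, so that $\mathbf E\sigma_{m_0}\le Cm_0$. For each $m=2^rm_0<Kn$, consider the times before $n$ at which $m\le J<\min(2m,Kn)$. Put $v=cm^k/n^{k-1}\ge c2^{rk}$, with $c$ small.

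By Lemma 2, each state of the jump chain in this range has $V<v$ with probability at most $e^{-v}$. So the mean time spent with $V<v$ is at most $Cme^{-v}$. The time spent with $V\ge v$ is at most $1/v$ times the total truncated lifetime of the holes created in the first $2m$ jumps. By (16), the mean length of the whole stage is at most

$$Cme^{-v}+C(n/m)^{k-1}+Cn^{1/(2k)}(n/m)^{k-2}.$$

Summed over $r$, the first two terms give $O(n^{1-1/k})$, and the third gives $O(n^{1-3/(2k)}\log n)$. Hence $\mathbf E\min(\sigma_{Kn},n)\le Cn^{1-1/k}$. Markov's inequality, Theorem 4 and (4) complete the proof. ∎

## 7 Discussion and Conclusion

At a fixed density in one dimension, the extra powers of $n$ in the mixing time come entirely from waiting for the first $O(n)$ acceptances. The spectral gap does not detect this wait. Above density $2/3$, equal spacing is polynomially better than the worst start, but its advantage $n^{1/k}$ shrinks as the density approaches $1$.

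One bound is not sharp. At the single density $\rho=2/3$, the worst-case bounds differ by a factor $\log n$. We expect the true order to be $n^{3/2}$, as it is from the equally spaced start. We have also not tracked the constants as $\rho\to1$ or near the thresholds $k/(k+1)$.

The proofs use one dimension in two places. Section 3 collects small gaps into a hole by a bounded number of moves, and Section 4 needs the clusters of two superimposed configurations to be short paths. In the plane, the rigid packings discussed in [12] rule out a worst-case result at all densities. It is natural to ask whether a dilated triangular lattice nevertheless has a similar staircase of exponents, governed by the number of disks that must move before one more can be inserted.
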